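# Matrix Learning with Entrywise Feedback: Tight Bounds for Non-Adaptive and Adaptive Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter tunes a positive semidefinite matrix with $S$ blocks of size $M$ and trace at most one. Its receiver feeds back selected entries of an unbiased gradient estimate of Frobenius norm at most $\sqrt C$. Li and Assaad proposed to select these entries at random, either one by one or a whole matrix at a time. We determine how much can be gained by any selection rule that does not look at the current estimate. For concave utilities and a total budget of $N$ entries, the minimax optimality gap is of order

$$\sqrt C\min\Big\{1,\sqrt{\tfrac{SM^2}{N}}\Big\}\qquad\text{or}\qquad \sqrt C\min\Big\{1,\sqrt{\tfrac{M+\log S}{N}}+\tfrac{SM^2}{N}\Big\},$$

according to whether the selection ignores past feedback or may use it. Both results hold for all $S,M,N$, with absolute constants. The noise may depend on the past, but only the lower bound for the $\log S$ term uses this. Under the $B$-strong stability assumption of Li and Assaad, matrix exponential learning with an action-dependent mask reaches expected Kullback–Leibler divergence $O(CM/(B^2N))$ for large $N$. This improves their bound by a factor of order $SM$. When $M\ge2$, $C\ge4B^2\log^2(SM)$ and $N$ is large, no adaptive rule improves this order, and no non-adaptive rule improves theirs.

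## I. Introduction

Matrix exponential learning (MXL) [2] lets the transmitters of a multicarrier MIMO network optimize their covariance matrices from gradient feedback. With $S$ subcarriers and $M$ transmit antennas, a gradient has about $SM^2/2$ distinct entries. Li and Assaad [1] reduce this traffic in two ways. MXL-I sends each entry with a fixed probability, and MXL-S sends the whole matrix with a fixed probability. Their convergence bounds keep the same order in the number of iterations, but the constants grow as the feedback is thinned. This leaves open whether fewer entries are needed in total, and whether another choice of entries would do better.

We answer both questions under the gradient bound used in [1], namely $\|\widehat V\|_F^2\le C$. We call the set of entries sent in an iteration its *mask*, and we allow any mask chosen before the current estimate is seen. For concave utilities and small $\epsilon$, the number of entries needed to reach an optimality gap $\epsilon\sqrt C$ is

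$$\Theta\Big(\frac{SM^2}{\epsilon^2}\Big)\ \text{ for non-adaptive masks},\qquad \Theta\Big(\frac{M+\log S}{\epsilon^2}+\frac{SM^2}{\epsilon}\Big)\ \text{ for adaptive masks}.$$

Thus, in the worst case, MXL-I and MXL-S save at most a constant factor over gradient ascent with full feedback. A mask that follows past feedback saves a factor of order $\min\{1/\epsilon,\ SM^2/(M+\log S)\}$, and no more. The $\log S$ term in the lower bound uses noise whose variance depends on past feedback. All our other lower bounds use i.i.d. noise.

We then turn to the criterion of [1], the divergence to a strongly stable equilibrium. A small change to MXL-I retains the full-feedback bound, up to a factor 2 in the leading term, with only $M+1$ entries per iteration on average. In the parameter range stated in the abstract, order $M$ entries per iteration are necessary for this, and non-adaptive masks need order $SM^2$.

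The closest earlier work is that of Acharya, Canonne, Mayekar and Tyagi [3], who ask whether adaptive processing of gradients helps. For Lipschitz convex functions with one gradient coordinate per query, they show that it does not help on the worst domain of a given diameter. They also give a block-sparse mean estimation problem on which it does. Our separation holds for the whole class of concave utilities on the standard matrix domain, and we determine its size at every budget. Limits on the number of bits per gradient are studied in [3], [4].

For diagonal actions ($M=1$), the bandit algorithm of Bubeck, Cohen and Li [5] gives our adaptive upper bound up to a logarithm in the second term. Existing matrix results use other observations. Bandit PCA [6], [7] observes a quadratic form in a freely chosen direction, and [8] observes coordinates of data vectors. In our model the basis is fixed, which is the source of the term $SM^2/N$.

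Several of our tools are borrowed. Sampling coordinates according to the current iterate appears in [9], [10]. The resolvent potential comes from [11], [12], the sum of Shannon and Tsallis entropies from [13], and two-level regularizers appear in [14]. The analysis of MXL uses the usual Golden–Thompson argument [15]. We combine these with a sampling law that works for off-diagonal entries and loses no logarithm.

Section II describes the model. Sections III and IV treat non-adaptive and adaptive masks. Section V treats strongly stable equilibria, Section VI evaluates the bounds on two examples, and Section VII concludes. Proofs are in the Appendix.

We write $\langle A,X\rangle=\operatorname{tr}(AX)$, and $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the Frobenius and operator norms. The matrix units are $E_{ij}$. Logarithms are natural, $c$ denotes a positive absolute constant, and $\asymp$ means equality up to absolute constant factors.

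## II. System Model and Feedback Masks

### A. Problem formulation

Let $\mathbb H$ be the space of block-diagonal Hermitian matrices with $S$ blocks of size $M$. The action set of a link is

$$\mathcal X=\{X\in\mathbb H:\ X\succeq0,\ \operatorname{tr}X\le1\}.$$

Until Section V we consider one link, with a concave differentiable utility $u$ whose gradient is $V$. In iteration $n$ the transmitter plays $X_n\in\mathcal X$ and the receiver obtains an estimate $\widehat V_n\in\mathbb H$. Let $\mathcal F_n$ be generated by $X_n$ and everything that precedes iteration $n$.

*A1.* Whatever actions are played, $\mathbb E[\widehat V_n\mid\mathcal F_n]=V(X_n)$ and $\|\widehat V_n\|_F^2\le C$ almost surely.

These are the martingale noise assumption and the gradient bound of [1], with conditioning on the entire past. The law of $\widehat V_n$ may depend on $X_n$ and on earlier actions, masks and estimates. An *instance* is a utility together with such a noise rule.

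### B. MXL and its variants

MXL keeps a score $Y_n\in\mathbb H$ and plays

$$X_n=G(Y_n),\qquad G(Y)=\frac{\exp Y}{1+\operatorname{tr}\exp Y}.$$

It adds $\gamma_n\widehat V_n$ to the score, where $\gamma_n$ is a step size. MXL-I and MXL-S add only the entries that were fed back.

### C. Signaling overhead

A *position* is a triple $e=(s,i,j)$, where $s$ is a block and $i\le j$. There are

$$P=SM(M+1)/2$$

positions. For $A\in\mathbb H$, let $A_e$ be its entry at $e$. Let $A^e$ agree with $A$ at $e$ and at its mirror image, and vanish elsewhere. Then $A=\sum_eA^e$ and $\|A\|_F^2=\sum_e\|A^e\|_F^2$.

In iteration $n$, a *scheme* chooses $X_n$ and a set $\Delta_n$ of positions, and then learns $\widehat V_{n,e}$ for $e\in\Delta_n$. The mask $\Delta_n$ and the estimate $\widehat V_n$ are conditionally independent given $\mathcal F_n$. The scheme may be randomized and may run for any finite number of iterations fixed in advance. It then outputs some $\widehat X\in\mathcal X$. It has *budget* $N$ if $\mathbb E\sum_n|\Delta_n|\le N$ on every instance. We distinguish two settings.

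*S1 (non-adaptive).* The masks depend only on the scheme's own randomness. Their joint law is arbitrary.

*S2 (adaptive).* The masks may also depend on past feedback.

In both settings the actions and the output may depend on past feedback in any way. Full feedback, MXL-I, MXL-S and cyclic schedules all belong to S1. Adaptive masks need no extra signaling: the receiver knows what it has sent, so both ends can draw the mask from a shared seed.

Let $\varepsilon_{\rm na}(N)$ and $\varepsilon_{\rm ad}(N)$ be the values of

$$\inf_{\text{schemes with budget }N}\ \ \sup_{\text{instances}}\ \mathbb E\big[\max_{\mathcal X}u-u(\widehat X)\big]$$

in S1 and S2, respectively.

## III. Non-Adaptive Masks

**Theorem 1.** *Under A1, for all integers $S,M,N\ge1$,*

$$\varepsilon_{\rm na}(N)\asymp\sqrt C\,\min\Big\{1,\sqrt{SM^2/N}\Big\}.$$

*The lower bound holds for linear utilities with i.i.d. noise.*

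*Proof.* See Appendix B. ∎

Projected gradient ascent with full feedback attains this order in $\lfloor N/P\rfloor$ iterations. Thinning the feedback non-adaptively therefore only spreads the same traffic over more iterations, in the worst case. The reason is that a non-adaptive schedule neglects some position, and all the signal and noise may sit there.

## IV. Adaptive Masks

**Theorem 2.** *Under A1, for all integers $S,M,N\ge1$,*

$$\varepsilon_{\rm ad}(N)\asymp\sqrt C\,\min\Big\{1,\ \sqrt{\frac{M+\log S}{N}}+\frac{SM^2}{N}\Big\}.$$

*The upper bound is attained with at most one entry per iteration. The lower bound holds for linear utilities. With $\log S$ deleted, it holds for i.i.d. noise.*

*Proof.* If the minimum equals 1, output $\widehat X=0$, whose gap is at most $\sqrt C$. Otherwise use the scheme of Lemma 1 below and output the average action. By concavity, its expected gap is at most $1/N$ times the bound in that lemma. The converse is Lemma 2. ∎

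### A. A scheme with one entry per iteration

Rescale so that $C=1$, and set

$$a=8\sqrt N+16SM^{3/2},\qquad b=48\sqrt S\,M^{3/2},\qquad \beta=\sqrt{\frac{\log(S+1)}{32N}}.$$

We use one potential inside each block and another across blocks. For an $M\times M$ Hermitian matrix $Y$, define

$$\phi(Y)=\min_{t>\lambda_{\max}(Y)}\big\{t+a^2\operatorname{tr}(tI-Y)^{-1}\big\}.$$

At the minimizing $t$, put $R=a(tI-Y)^{-1}$ and $\Pi=R^2$. The optimality condition is $\operatorname{tr}\Pi=1$. Hence

$$0\prec\Pi\preceq R\preceq I,\qquad \operatorname{tr}R\le\sqrt M. \tag{1}$$

For $y=(y_0,\dots,y_S)$, define

$$\Phi(y)=\max_{w}\sum_{s=0}^S\big(w_sy_s-f(w_s)\big),\qquad f(x)=\beta^{-1}x\log x-2b\sqrt x,$$

where $w$ ranges over probability vectors. The index $0$ accounts for unused trace.

The scheme starts from the score $Y_1=0$. Given the current score, with blocks $Y^{(1)},\dots,Y^{(S)}$, it proceeds as follows.

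1. Compute $R_s$ and $\Pi_s$ for each block, and the maximizer $w$ at $y=(0,\phi(Y^{(1)}),\dots,\phi(Y^{(S)}))$. Play $X_n=\operatorname{diag}(w_s\Pi_s)_{s=1}^S$.
2. For $e=(s,i,j)$, using the matrices $R$ and $\Pi$ of block $s$, put
$$r_e=R_{ii}+R_{jj},\qquad \kappa_e=\Pi_{ii}R_{jj}+\Pi_{jj}R_{ii},$$
$$\tilde q_e=r_e\Big(\frac2a+\frac{6\sqrt{w_s}}b\Big)+\frac{w_s\kappa_e}{8\sqrt M}+\frac{w_s|\Pi_{ij}|^2}{4}. \tag{2}$$
Draw one position $e$ with probability $q_e=\tilde q_e/\sum_{e'}\tilde q_{e'}$.
3. Set $Y_{n+1}=Y_n+\widehat V_n^e/q_e$.

The first term in (2) keeps each update small relative to the two potentials. The other two terms control the variance inside a block and across blocks.

**Lemma 1.** *Suppose that $\|\widehat V_n\|_F\le1$ and that $\widehat V_n$ is conditionally independent of the current mask given $\mathcal F_n$. Then, for every fixed $X\in\mathcal X$,*

$$\mathbb E\sum_{n=1}^N\langle\widehat V_n,X-X_n\rangle\le32\sqrt{MN}+12\sqrt{N\log(S+1)}+168\,SM^2 .$$

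*Proof.* See Appendix C. ∎

Lemma 1 does not require the estimates to come from a fixed utility. It therefore also bounds the regret of each link in a network, whatever the other links do.

### B. Converse

**Lemma 2.** *Let $C=1$. Every adaptive scheme with budget $N$ has worst-case expected gap at least $c\min\{1,x\}$ on linear utilities, for each of*

$$\text{(i) }x=\frac{SM^2}{N},\qquad\text{(ii) }x=\sqrt{\frac MN},\qquad\text{(iii) }x=\sqrt{\frac{\log S}{N}}.$$

*The instances for (i) and (ii) have i.i.d. noise.*

*Proof.* See Appendix D. ∎

In (i), the scheme must find a position that is only rarely nonzero. In (ii), it must learn a full row. In (iii), it must find the best subcarrier while the noise concentrates on the candidates that currently look most likely.

## V. Convergence Rate under Strong Stability

We now consider $K$ links, as in [1]. The matrices $X$, $V$ and $\widehat V$ collect the actions, individual gradients and estimates of all links. For one link, let

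$$\xi(X)=\operatorname{diag}(X,1-\operatorname{tr}X),\qquad h(X)=\operatorname{tr}\big(\xi(X)\log\xi(X)\big).$$

Let $d_{\rm KL}(X^*,X)$ be the quantum relative entropy of $\xi(X^*)$ with respect to $\xi(X)$, summed over links. It is the Bregman divergence of $h$. The following is assumption A4 of [1].

*A2.* There are a profile $X^*$ and $B>0$ such that $\langle V(X),X-X^*\rangle\le-B\,d_{\rm KL}(X^*,X)$ for all interior profiles $X$.

The divergence is unbounded near the boundary, so A2 forces $V$ to be unbounded there. For this reason we did not assume A2 in Sections III and IV. In this section, the bound $\|\widehat V_n\|_F^2\le C$ is required only along the run of the algorithm.

Write $D_n=\mathbb E\,d_{\rm KL}(X^*,X_n)$. For MXL-I with probability $p$ and $\gamma_n=2/(B(pn+2))$, Theorem 2 of [1] gives

$$D_n\le\frac{\max\{3D_1,\ 4C/B^2\}}{pn+2}. \tag{3}$$

Each link sends $N=pnP$ entries on average in $n$ iterations. The noise term in (3) is therefore of order $CSM^2/(B^2N)$.

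### A. MXL with an action-dependent mask

Fix $0<m\le P$. In *MXL-A*, each link plays $X_n=G(Y_n)$. Its receiver sends the positions $e=(s,i,j)$ independently, with probabilities

$$p_e=\min\Big\{1,\ m\Big(\frac{X_{ii}+X_{jj}}{2(M+1)}+\frac1{2P}\Big)\Big\}, \tag{4}$$

where $X_{ii}$ and $X_{jj}$ are diagonal entries of block $s$ of the link's current action. The update is

$$Y_{n+1}=Y_n+\gamma_n\sum_{e\in\Delta_n}\widehat V_n^e/p_e .$$

The sum of $X_{ii}+X_{jj}$ over all positions is $(M+1)\operatorname{tr}X\le M+1$, whatever the number of subcarriers. So each receiver sends at most $m$ entries per iteration on average.

**Theorem 3.** *Assume A2, and assume that along the run the estimates are conditionally unbiased and satisfy $\|\widehat V_n\|_F^2\le C$. Let*

$$n_0=\max\Big\{1,\frac{4P\sqrt C}{Bm}\Big\},\qquad \gamma_n=\frac{2}{B(n+n_0)}.$$

*Then MXL-A satisfies, for every $n\ge1$,*

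$$D_{n+1}\le\frac{4C}{B^2n}\Big(1+\frac{M+1}{m}\Big)+\frac{n_0^2}{n^2}D_1 .$$

*Proof.* See Appendix E. ∎

For $m=M+1$, the leading term is twice the noise term of (3) with full feedback. For $m\le M+1$ and $N=mn$, it is at most $8C(M+1)/(B^2N)$.

### B. Converse

The next theorem concerns arbitrary schemes that play interior actions. They need not be based on MXL.

**Theorem 4.** *Let $K=1$, $M\ge2$, $C\ge4B^2\log^2(SM)$ and $N\ge CP/B^2$. There is a finite family of utilities $u(X)=\langle A,X\rangle-Bh(X)$, each with i.i.d. zero-mean additive gradient noise, that has the following properties.*

1. *Each member satisfies A2. It also satisfies $\|\widehat V_n\|_F^2\le C$ along every masked MXL run that starts from $Y_1=0$ and updates each entry with a step in $[0,1/B]$.*
2. *Every adaptive scheme with budget $N$ has $\mathbb E\,d_{\rm KL}(X^*,\widehat X)\ge c\,CM/(B^2N)$ on some member.*
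3. *Every non-adaptive scheme with budget $N$ has $\mathbb E\,d_{\rm KL}(X^*,\widehat X)\ge c\,CSM^2/(B^2N)$ on some member.*

*Proof.* See Appendix F. ∎

When started from $Y_1=0$, the algorithms in (3) and Theorem 3 both satisfy the step condition in property 1. For MXL-A, the step on an entry is $\gamma_n/p_e\le1/\sqrt C\le1/B$. Hence, in this parameter range, (3) has the best order among non-adaptive masks. For large $N$, adaptive masks improve it by a factor of order $SM$ and no more.

## VI. Numerical Example

The table evaluates the leading noise terms of (3) and Theorem 3, in units of $C/(B^2n)$. Both thinned schemes are allowed $m=M+1$ entries per iteration. These are values of the bounds, not simulation results. The first row has the dimensions used in [1].

| $(S,M)$ | $P$ | $m$ | Full feedback | MXL-I | MXL-A |
|---|---|---|---|---|---|
| $(3,4)$ | 30 | 5 | 4 | 24 | 8 |
| $(64,8)$ | 2304 | 9 | 4 | 1024 | 8 |

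The leading term for MXL-A does not grow with the system size. Its transient term does, through $n_0$.

## VII. Conclusion

Under a Frobenius bound on the gradient estimates, we have determined the worst-case cost of entrywise feedback up to absolute constants. Non-adaptive masks, including both rules of [1], cannot reduce its order. Adaptive masks replace $SM^2$ by $M+\log S$ in the high-accuracy cost for concave utilities. Under strong stability, in the range of Theorem 4, they replace it by $M$.

Our converses do not cover receivers that choose entries after inspecting the current estimate, or that send other functions of their estimates. We also leave open whether the $\log S$ term persists when the noise law depends only on the current action.

## Appendix

In Appendices B–D we rescale so that $C=1$. Let $U^e\in\mathbb H$ be $E_{ii}$ for a diagonal position and $(E_{ij}+E_{ji})/\sqrt2$ for an off-diagonal one, placed in block $s$. Then $\|U^e\|_F=1$, and $\langle U^e,X\rangle$ ranges over an interval of length at least 1 as $X$ ranges over $\mathcal X$.

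The *transcript* $\mathcal T$ consists of the scheme's randomness and all the feedback. It determines the masks, the actions and the output.

### A. An information bound

For $|x|\le1$, let

$$g(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

This is the divergence of a random sign with mean $x$ from a fair sign. It satisfies $x^2/2\le g(x)\le x^2$.

**Lemma 3.** *Let $\omega$ be uniform on $\{\pm1\}^k$, and let $0\le\rho\le1$. Suppose that in each iteration $k$ designated positions carry fresh independent signs with means $\rho\omega_1,\dots,\rho\omega_k$, up to known scalings and shifts. Suppose that all other entries are known. If the expected number of entries fed back from the designated positions is at most $\nu$, then $\mu_j=\mathbb E[\omega_j\mid\mathcal T]$ satisfies*

$$\sum_j\mathbb E\mu_j^2\le2\rho^2\nu .$$

*Proof.* Let $Q_\omega$ be the law of $\mathcal T$ given $\omega$, and let $Q_0$ be its law when all signs are fair. By the chain rule, each observed sign contributes $g(\rho)$ to $\mathrm{KL}(Q_\omega\|Q_0)$. Thus

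$$I(\omega;\mathcal T)\le\mathbb E\,\mathrm{KL}(Q_\omega\|Q_0)\le\rho^2\nu .$$

The $\omega_j$ are independent, so $\sum_jI(\omega_j;\mathcal T)\le I(\omega;\mathcal T)$. Finally, $I(\omega_j;\mathcal T)=\mathbb E\,g(\mu_j)\ge\mathbb E\mu_j^2/2$. ∎

### B. Proof of Theorem 1

*Upper bound.* The output $0$ has gap at most 1. Alternatively, start at $0$, draw one uniform position $e$ per iteration, and run projected gradient ascent with the unbiased estimate $P\widehat V_n^e$. Its second moment is at most $P$, and $\|X\|_F\le1$ on $\mathcal X$. With step $\gamma=(NP)^{-1/2}$, the standard regret bound is

$$\frac1{2\gamma}+\frac{\gamma NP}2=\sqrt{NP}.$$

So the average action has expected gap at most $\sqrt{P/N}$.

*Lower bound.* Fix a position $e$ and a uniform sign $\omega$. Let $u(X)=\rho\omega\langle U^e,X\rangle$ and $\widehat V_n=\zeta_nU^e$, where the $\zeta_n$ are i.i.d. signs with mean $\rho\omega$ given $\omega$. Suppose that $e$ is fed back at most $\nu$ times in expectation, and take $\rho=\min\{1,(8\nu)^{-1/2}\}$. Lemma 3 gives $\mathbb E|\mu|\le1/2$.

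Let the range of $\langle U^e,X\rangle$ have midpoint $x_0$ and length $L\ge1$. The gap equals $\rho\big(L/2-\omega(\langle U^e,\widehat X\rangle-x_0)\big)$. Its expectation is at least

$$\frac{\rho L}2(1-\mathbb E|\mu|)\ge\frac14\min\{1,(8\nu)^{-1/2}\}. \tag{5}$$

For a non-adaptive scheme, the law of the masks does not depend on the instance. We can therefore choose $e$ with $\nu=N/P$. Since $P\asymp SM^2$, the theorem follows. ∎

### C. Proof of Lemma 1

Let $\Psi(Y)=\Phi(0,\phi(Y^{(1)}),\dots,\phi(Y^{(S)}))$. We have $\phi\ge\lambda_{\max}$, $\phi(0)=2a\sqrt M$, and $f\le0$ on $[0,1]$. It follows that

$$\Psi(Y)\ge\max_{X\in\mathcal X}\langle X,Y\rangle,\qquad \Psi(0)\le2a\sqrt M+\frac{\log(S+1)}\beta+2b\sqrt{S+1}. \tag{6}$$

*1) The sampling law.* By (1), the following sums over the positions of one block satisfy

$$\sum r_e=(M+1)\operatorname{tr}R\le2M^{3/2},\qquad\sum\kappa_e\le2\sqrt M,\qquad\sum|\Pi_{ij}|^2\le1 .$$

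Also $\sum_{s\ge1}w_s\le1$ and $\sum_{s\ge1}\sqrt{w_s}\le\sqrt S$. Therefore

$$\sum_e\tilde q_e\le\frac{4SM^{3/2}}a+\frac{12\sqrt S M^{3/2}}b+\frac14+\frac14\le1,$$

so $q_e\ge\tilde q_e$ for every $e$.

*2) The change inside a block.* Suppose that $e=(s,i,j)$ is drawn. Put $v=\widehat V_{n,e}$, so that $|v|\le1$. Let $W=\widehat V_n^e/q_e$, viewed as a matrix in block $s$, and let $F=R^{1/2}WR^{1/2}/a$. Then

$$\|F\|_\infty\le\frac{2|v|\sqrt{R_{ii}R_{jj}}}{aq_e}\le\frac{r_e}{aq_e}\le\frac12 .$$

For the $t$ that attains $\phi(Y^{(s)})$, we have

$$tI-Y^{(s)}-W=aR^{-1/2}(I-F)R^{-1/2}\succ0 .$$

Keep this $t$, and use $(I-F)^{-1}\preceq I+F+2F^2$. This gives

$$\phi(Y^{(s)}+W)\le\phi(Y^{(s)})+\delta_1+\delta_2,\qquad \delta_1=\operatorname{tr}(\Pi W),\quad \delta_2=\frac2a\|RWR^{1/2}\|_F^2 .$$

The matrix $W$ has at most two nonzero entries. Hence

$$|\delta_1|\le\frac{2|v||\Pi_{ij}|}{q_e},\qquad0\le\delta_2\le\frac{4|v|^2\kappa_e}{aq_e^2}. \tag{7}$$

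By (1), $2|\Pi_{ij}|\le r_e$ and $\kappa_e\le r_e^2$. Together with $r_e/q_e\le a/2$ and (2), this yields

$$\delta:=\delta_1+\delta_2\le\frac{3r_e}{q_e}\le\frac b{2\sqrt{w_s}}. \tag{8}$$

*3) The change across blocks.* Let $J(x,z)=f(x)-f(z)-f'(z)(x-z)\ge0$. The maximizer $w$ has positive coordinates, since $f'(0^+)=-\infty$. So $y_l-f'(w_l)$ does not depend on $l$. Consequently, for every probability vector $w'$,

$$\sum_l\big(w'_ly_l-f(w'_l)\big)=\Phi(y)-\sum_lJ(w'_l,w_l).$$

Raising $y_s$ by $\delta$ therefore raises $\Phi$ by at most

$$w_s\delta+\sup_{x\ge0}\{\delta(x-w_s)-J(x,w_s)\}.$$

The expression in braces is concave in $x$. By (8),

$$f'(4w_s)-f'(w_s)\ge\frac b{2\sqrt{w_s}}\ge\delta,$$

so the supremum may be restricted to $x\le4w_s$. On that interval $f''\ge1/(4\beta w_s)$, and hence

$$\delta_1(x-w_s)-J(x,w_s)\le2\beta w_s\delta_1^2,\qquad\delta_2(x-w_s)\le3w_s\delta_2 .$$

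The function $\Phi$ is nondecreasing in each coordinate, and $w_s\delta_1=\langle X_n,Y_{n+1}-Y_n\rangle$. We conclude that

$$\Psi(Y_{n+1})\le\Psi(Y_n)+\langle X_n,Y_{n+1}-Y_n\rangle+4w_s\delta_2+2\beta w_s\delta_1^2 . \tag{9}$$

*4) Summation.* Condition on $\mathcal F_n$ and $\widehat V_n$. The increment $Y_{n+1}-Y_n$ has mean $\widehat V_n$. By (2), (7) and $\sum_e|\widehat V_{n,e}|^2\le1$, the last two terms of (9) have total mean at most

$$\sum_e|\widehat V_{n,e}|^2\,\frac{16w_s\kappa_e/a+8\beta w_s|\Pi_{ij}|^2}{q_e}\le\frac{128\sqrt M}a+32\beta .$$

Sum (9) over $n$ and use (6). This gives

$$\mathbb E\sum_{n=1}^N\langle\widehat V_n,X-X_n\rangle\le2a\sqrt M+\frac{128N\sqrt M}a+\frac{\log(S+1)}\beta+32\beta N+2b\sqrt{S+1}.$$

The first two terms total at most $32\sqrt{MN}+32SM^2$. The next two total at most $12\sqrt{N\log(S+1)}$. The last is at most $136SM^2$. ∎

### D. Proof of Lemma 2

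*(i)* Run the scheme on the instance $u=0$, $\widehat V_n=0$. In this null run, some position $e$ is requested at most $N/P$ times in expectation.

Let $\delta=\min\{1,P/(2N)\}$, and let $\chi_n$ be i.i.d. Bernoulli variables with mean $\delta$. Consider the two instances

$$u_\pm(X)=\pm\delta\langle U^e,X\rangle,\qquad\widehat V_n=\pm\chi_nU^e .$$

Couple all three runs by using the same scheme randomness and the same $\chi_n$. They coincide unless the null run requests $e$ in an iteration with $\chi_n=1$. The null run is independent of $(\chi_n)$, so this event has probability at most $\delta N/P\le1/2$.

At any common output, the gaps for $u_+$ and $u_-$ sum to at least $\delta$. Hence one of the two expected gaps is at least $\delta/4$.

*(ii)* For $M=1$, apply (5) with $\nu=N$. For $M\ge2$, let $k=M-1$, $\rho=\min\{1,\sqrt{k/(8N)}\}$ and $e_j=(1,1,j+1)$ for $1\le j\le k$. Take

$$\widehat V_n=k^{-1/2}\sum_{j=1}^k\zeta_{n,j}U^{e_j},$$

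where the $\zeta_{n,j}$ are independent signs with means $\rho\omega_j$, as in Lemma 3. Then $\|\widehat V_n\|_F=1$. The corresponding utility is

$$u(X)=\rho\sqrt{2/k}\,\sum_j\omega_j\operatorname{Re}X_{1,j+1},$$

and its maximum is $\rho/\sqrt2$.

Every $X\in\mathcal X$ satisfies $\sum_j|X_{1,j+1}|^2\le X_{11}(1-X_{11})\le1/4$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\mathbb E\,u(\widehat X)\le\frac\rho{\sqrt{2k}}\Big(\sum_j\mathbb E\mu_j^2\Big)^{1/2}\le\frac\rho{2\sqrt2}.$$

The expected gap is therefore at least $\rho/(2\sqrt2)$.

*(iii)* If $S\le3$, the claim follows from (ii). If $N<\frac14S\log S$, then $N\log S\le S^2$, so $S/N\ge\sqrt{(\log S)/N}$ and the claim follows from (i). In the remaining case, put

$$\delta^2=\frac{\log S}{8N}\le\frac1{2S}.$$

Let $e_s=(s,1,1)$, let $\theta$ be uniform on $\{1,\dots,S\}$, and take $u(X)=\delta X_{e_\theta}$. The noise rule maintains a probability vector $\pi_n$, which is initially uniform. In iteration $n$ it sets

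$$\sigma_{n,s}^2=\tfrac12\big(\pi_{n,s}+1/S\big),\qquad\widehat V_n=\sum_s\sigma_{n,s}\zeta_{n,s}U^{e_s}.$$

The signs $\zeta_{n,s}$ are conditionally independent. They are fair, except that $\zeta_{n,\theta}$ has mean $\delta/\sigma_{n,\theta}\le1$. For each value of $\theta$ we have $\|\widehat V_n\|_F=1$ and $\mathbb E[\widehat V_n\mid\mathcal F_n]=\delta U^{e_\theta}$. So A1 holds.

After the feedback, the rule multiplies $\pi_{n,s}$ by $1+\zeta_{n,s}\delta/\sigma_{n,s}$ for each $e_s\in\Delta_n$, and renormalizes. This is Bayes' rule. Thus $\pi_n$ is the posterior of $\theta$ given the scheme's randomness and the earlier feedback.

Condition on this information, which determines $\Delta_n$. Comparing with fair signs, the mutual information between $\theta$ and the new feedback is at most

$$\sum_{s:\,e_s\in\Delta_n}\pi_{n,s}\,g(\delta/\sigma_{n,s})\le\sum_{s:\,e_s\in\Delta_n}\frac{\pi_{n,s}\delta^2}{\sigma_{n,s}^2}\le2\delta^2|\Delta_n| .$$

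The chain rule gives $I(\theta;\mathcal T)\le2\delta^2N=\frac14\log S$.

Now guess $\widehat\theta=s$ with probability $\widehat X_{e_s}$, assigning any remaining probability arbitrarily. Since $S\ge4$, Fano's inequality gives

$$\mathbb E\widehat X_{e_\theta}\le\Pr(\widehat\theta=\theta)\le\frac{I(\theta;\mathcal T)+\log2}{\log S}\le\frac34 .$$

The expected gap is at least $\delta/4$. ∎

### E. Proof of Theorem 3

Consider one link and omit its index. With $h^*(Y)=\log(1+\operatorname{tr}\exp Y)$, we have

$$d_{\rm KL}(X^*,G(Y))=h(X^*)+h^*(Y)-\langle X^*,Y\rangle .$$

Let $W=\sum_{e\in\Delta_n}\widehat V_n^e/p_e$. Since $p_e\ge m/(2P)$, we have $\|W\|_F\le2P\sqrt C/m$. The choice of $n_0$ then gives $\|\gamma_nW\|_\infty\le1$.

Apply the Golden–Thompson inequality, $\operatorname{tr}\exp(Y+Z)\le\operatorname{tr}(\exp Y\exp Z)$, together with $\exp x\le1+x+x^2$ for $x\le1$. We obtain

$$d_{\rm KL}(X^*,X_{n+1})\le d_{\rm KL}(X^*,X_n)+\gamma_n\langle W,X_n-X^*\rangle+\gamma_n^2\langle X_n,W^2\rangle . \tag{10}$$

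Condition on $\mathcal F_n$ and $\widehat V_n$. The positions are sampled independently, so

$$\mathbb EW=\widehat V_n,\qquad\mathbb EW^2=\widehat V_n^2+\sum_e(p_e^{-1}-1)(\widehat V_n^e)^2 .$$

For both diagonal and off-diagonal positions,

$$\langle X_n,(\widehat V_n^e)^2\rangle=\tfrac12(X_{ii}+X_{jj})\|\widehat V_n^e\|_F^2 .$$

Whenever $p_e<1$, (4) gives $(X_{ii}+X_{jj})/p_e\le2(M+1)/m$. Therefore

$$\mathbb E\langle X_n,W^2\rangle\le\Big(1+\frac{M+1}m\Big)\|\widehat V_n\|_F^2 .$$

Sum (10) over the links, take expectations and use A2. With $C'=C(1+(M+1)/m)$, this gives

$$D_{n+1}\le(1-B\gamma_n)D_n+C'\gamma_n^2 .$$

Put $t=n+n_0$ and multiply by $t(t-1)$:

$$t(t-1)D_{n+1}\le(t-1)(t-2)D_n+4C'/B^2 .$$

Telescoping yields $t(t-1)D_{n+1}\le n_0(n_0-1)D_1+4C'n/B^2$. Since $t-1\ge n$, the theorem follows. ∎

### F. Proof of Theorem 4

Let $d=SM$, and let $k=SM(M-1)/2$ be the number of off-diagonal positions. Put $\rho^2=k/(4N)$. The hypotheses imply $C\ge B^2$ and $N\ge P$, so $\rho\le1/2$.

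For $u(X)=\langle A,X\rangle-Bh(X)$, the maximizer is $X^*=G(A/B)$. Also

$$\langle V(X),X-X^*\rangle=-B\big(d_{\rm KL}(X^*,X)+d_{\rm KL}(X,X^*)\big),$$

so A2 holds. We take $\widehat V_n=\widehat A_n-B\nabla h(X_n)$, where the $\widehat A_n$ are i.i.d. with mean $A$. The term $B\nabla h(X_n)$ is known to the scheme, so Lemma 3 applies to the entries of $\widehat A_n$.

Along a masked MXL run, $\nabla h(X_n)=Y_n$. If $Y_1=0$ and the steps lie in $[0,1/B]$, then each entry of $BY_n$ is a convex combination of $0$ and the earlier values of that entry of $\widehat A$. We use this fact to verify property 1 for both parts of the family.

*1) Adaptive schemes.* Put $\sigma^2=C/(8k)$. The diagonal of $\widehat A_n$ is zero. Each off-diagonal position $e$ carries $\sigma$ times an independent sign with mean $\rho\omega_e$, where $\omega\in\{\pm1\}^k$. Along the runs above, $|\widehat V_{n,e}|\le2\sigma$ and the diagonal stays zero. Hence $\|\widehat V_n\|_F^2\le8k\sigma^2=C$.

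The mean $A_\omega$ has off-diagonal entries $\delta\omega_e$, where $\delta^2=\rho^2\sigma^2=C/(32N)$. Thus $\|A_\omega\|_\infty\le M\delta\le B$. It follows that every eigenvalue of $\xi_\omega=\xi(G(A_\omega/B))$ is at least $\exp(-2)/(d+1)\ge1/(9(d+1))$.

We need two matrix inequalities. For density matrices $\xi$ and $\xi'$,

$$\operatorname{tr}\xi(\log\xi-\log\xi')\ge\|\sqrt\xi-\sqrt{\xi'}\|_F^2 . \tag{11}$$

If all their eigenvalues are at least $1/(9(d+1))$, then also

$$\|\log\xi-\log\xi'\|_F^2\le36(d+1)\|\sqrt\xi-\sqrt{\xi'}\|_F^2 . \tag{12}$$

To prove them, expand in the two eigenbases. Each side becomes a sum over pairs of eigenvalues $(x,y)$, weighted by the squared overlaps of the eigenvectors. Then (11) follows from $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Inequality (12) follows from $|\log x-\log y|\le2|\sqrt x-\sqrt y|/\sqrt{\min\{x,y\}}$.

Let $\omega$ be uniform, and let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathcal T$. The output is determined by $\mathcal T$, so (11) gives

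$$\mathbb E\,d_{\rm KL}(X^*,\widehat X)\ge\tfrac12\,\mathbb E\|\sqrt{\xi_\omega}-\sqrt{\xi_{\omega'}}\|_F^2 .$$

The off-diagonal part of $\log\xi_\omega$ is $A_\omega/B$. Lemma 3 gives $\sum_e\mathbb E\mu_e^2\le k/2$, and hence

$$\mathbb E\|A_\omega-A_{\omega'}\|_F^2=4\delta^2\sum_e(1-\mathbb E\mu_e^2)\ge2\delta^2k .$$

Combining this with (12) and $k/(d+1)\ge M/6$, we obtain

$$\mathbb E\,d_{\rm KL}(X^*,\widehat X)\ge\frac{\delta^2k}{36B^2(d+1)}\ge c\,\frac{CM}{B^2N}.$$

*2) Non-adaptive schemes.* Now put $\sigma^2=C/16$. For every off-diagonal position $e=(s,i,j)$ and every sign $\omega$, include in the family the instance

$$\widehat A_n=B\log d\,(E_{ii}+E_{jj})+\sigma\zeta_n(E_{ij}+E_{ji})$$

in block $s$, where the $\zeta_n$ are i.i.d. signs with mean $\rho\omega$. Along the runs above, $\|\widehat V_n\|_F^2\le2B^2\log^2d+8\sigma^2\le C$.

Given a non-adaptive scheme, choose an off-diagonal $e$ that is requested at most $N/k$ times in expectation. Let $\omega$ be uniform. Lemma 3 gives $\mathbb E\mu^2\le1/2$.

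Put $\eta=\rho\sigma/B$, so that $\eta^2=Ck/(64B^2N)\le1/64$. Exponentiating the $2\times2$ submatrix gives $X^*_{ij}=\omega x$, where

$$x=\frac{d\sinh\eta}{d-1+2d\cosh\eta}\ge\frac{\tanh\eta}3\ge\frac\eta6 .$$

The quantum Pinsker inequality implies

$$d_{\rm KL}(X^*,\widehat X)\ge\tfrac12\|X^*-\widehat X\|_F^2\ge|\omega x-\widehat X_{ij}|^2 .$$

Taking expectations and using $k\ge SM^2/4$, we conclude that

$$\mathbb E\,d_{\rm KL}(X^*,\widehat X)\ge x^2(1-\mathbb E\mu^2)\ge\frac{\eta^2}{72}\ge c\,\frac{CSM^2}{B^2N}.\qquad∎$$
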